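\documentclass[11pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage{amssymb,amsmath,amsthm,appendix,a4wide}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\C}{\mathbb{C}}
\newcommand{\kk}{\langle k\rangle}

\begin{document}

\title{Controlling edge dynamics with arbitrary switchboards}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the switchboard dynamics of Nepusz and Vicsek, each node of a directed network mixes the states of its inbound edges into those of its outbound edges. For generic mixing matrices and uniform damping, the driver nodes are essentially determined by the degrees. We ask how wrong a count of this kind can be when the parameters are arbitrary. We give a lower bound on the number of driver nodes that depends only on which minors of the mixing matrices vanish and which damping terms coincide. On a network with $n$ nodes, average degree at most $k$ ($k\ge2$) and no undirected cycle shorter than $g$, the true number exceeds it by at most $n\min\{1,(1+\ln(kg))/g\}$, for all real parameter values. This error term is optimal up to an absolute constant. Hence, on Erd\H{o}s--R\'enyi digraphs of fixed average degree, the Nepusz--Vicsek formula holds asymptotically for all full-rank mixing matrices at once under uniform damping, and is an upper bound under any damping. In contrast, if no minor vanishes and one driver set must serve every damping, the required fraction of nodes in these digraphs tends to one as the average degree grows.
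\end{abstract}

Structural controllability \cite{lin,liu} turns the control of a linear network into a problem about graphs, by treating the weights as independent free parameters. Nepusz and Vicsek \cite{nv} applied it to a process on the edges of a network and found a very simple answer. One has to drive the nodes with more outbound than inbound edges, and one node in each nontrivial component that has no such node.

This answer may fail on a set of parameters of measure zero, and that set contains natural devices. Take a connected union of edge-disjoint directed cycles, and let every node forward each signal along its own cycle, as a telephone switchboard would. The rule predicts one driver node, yet every cycle needs to contain one. Pang, Wang, Hao and Lai \cite{pang} proposed a rule for arbitrary mixing matrices, in which local ranks replace local degrees. All matrices in the example are invertible, so ranks cannot give the exact answer either. Damping is a further difficulty. Unequal self-dynamics are known to change the count for nodal dynamics \cite{cowan,zhao}, and they do so here too.

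We therefore ask: \emph{how many extra driver nodes can be forced by the worst choice of switchboards and damping terms?} Existing methods leave this open. Exact controllability \cite{yuan} works with the spectrum of one given system. Rank and multiplicity theorems for sparse random graphs \cite{bls,bsv} do not allow arbitrary weights chosen after the graph. Strong structural controllability \cite{mzc,jia} allows such weights, but asks for one driver set that serves all of them. We determine the worst case, up to an absolute constant, as a function of the average degree and the girth.

\section{Switchboard dynamics with arbitrary parameters}

Let $G(V,E)$ be a digraph with $n$ vertices, $m$ edges and average degree $\kk=m/n$. The sets of inbound and outbound edges of $v$ are $E_v^-$ and $E_v^+$, their sizes are $d_v^-$ and $d_v^+$, and $x_v^\pm$ is the restriction of an edge vector $x$ to $E_v^\pm$. The switchboard dynamics (SBD) of \cite{nv} is
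\begin{equation}
\dot x_v^+=M_vx_v^- -\tau_v^+\otimes x_v^+ +\sigma_vu_v\qquad(v\in V).
\label{eq:sbd}
\end{equation}
Here $M_v$ is a real $d_v^+\times d_v^-$ mixing matrix, $\tau\in\mathbb R^E$ is the damping, $\otimes$ is the entrywise product, $u_v$ is a free input vector, and $\sigma$ is the indicator of the set $D$ of driver nodes. We treat $M_v$ and $\tau$ as given numbers. The set $D$ \emph{controls} the SBD if Eq.~\eqref{eq:sbd} is controllable in the usual sense. The least size of such a set is $N_D$, and $n_D=N_D/n$.

A vertex is \emph{divergent} if $d_v^+>d_v^-$, and \emph{deficient} if the rows of $M_v$ are linearly dependent. The two notions agree when $M_v$ has full rank $\min(d_v^+,d_v^-)$. Deleting an edge removes one row at its tail and one column at its head, so it may cure a deficiency or create one. We call $D$ \emph{feasible} if, for each real number $t$, one can delete some edges whose damping differs from $t$ so that no vertex outside $D$ is deficient. Let $N_F$ be the least size of a feasible set.

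The number $N_F$ depends only on $G$, on which minors of the matrices $M_v$ vanish, and on which damping terms are equal. We may always delete nothing, and we can delete nothing if every edge has damping $t$. Therefore
\begin{equation}
N_F\le\#\{\text{deficient vertices}\},\quad\text{with equality for uniform damping.}
\label{eq:def}
\end{equation}
The inequality can be strict. On the edges $a\to b$, $b\to c$, $b\to d$ with nonzero mixing coefficients, both $a$ and $b$ are divergent, but $\{a\}$ is feasible if the last two edges have different damping.

\section{Exact controllability of the switchboard dynamics}

Unless called directed, a \emph{cycle} is a cycle of the underlying undirected multigraph. In particular, a loop has length one and a reciprocal pair of edges has length two. The \emph{girth} is the length of a shortest cycle. For an integer $g\ge3$, let $c_g$ be the least number of vertices that meet all cycles shorter than $g$. Our main result (Theorem~\ref{th:main} in the Appendix) is that, for all mixing matrices and all damping terms,
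\begin{equation}
N_F\;\le\;N_D\;\le\;N_F+c_g+\frac ng\Bigl(1+\ln^+\bigl(g\kk\bigr)\Bigr),
\label{eq:main}
\end{equation}
where $\ln^+x=\max(0,\ln x)$. The error term does not involve the size of the parameters, their conditioning, or the maximum degree. Letting $g\to\infty$ gives $N_D=N_F$ on forests. The three-edge example thus shows that damping can change the optimal driver set, contrary to a remark in \cite{nv}.

Behind Eq.~\eqref{eq:main} lies a spectral fact. If $G$ has girth at least $g$, then every nonzero eigenvalue of an undamped SBD has geometric multiplicity at most $m/g$. Disjoint directed cycles of length $g$ with unit weights attain this bound. The hypothesis concerns $G$ only: the graph of the state matrix contains a complete bipartite block for each dense $M_v$.

The proof draws on several known ideas. Bounding a rank by first rescaling the matrix and then estimating a Frobenius norm is the method of \cite{bdwy}. The log-determinant rescaling goes back to Barthe and Forster \cite{barthe,forster}, and our normalization is suggested by the Bethe permanent \cite{vontobel}. Sums of non-backtracking walks were used for eigenvectors of regular graphs in \cite{bl,gs}. The last step is a greedy covering argument, as in \cite{olshevsky}. The main new step turns an arbitrary system of switchboards into a non-backtracking matrix with rows of norm at most one, and doubles the dimension of the eigenspace in doing so.

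\section{Analytical results for model networks}

Let $\varepsilon(k,g)$ be the supremum of $(N_D-N_F)/n$ over all parameters and all networks with $\kk\le k$ and girth at least $g$. Theorem~\ref{th:sharp} shows that
\begin{equation}
\varepsilon(k,g)=\Theta\left(\min\left\{1,\frac{\ln(kg)}{g}\right\}\right)\qquad(k\ge2,\ g\ge3),
\end{equation}
with absolute constants. When $\ln g\ll\ln k\ll g$, the leading constant in Eq.~\eqref{eq:main} is exact as well. The two parts of the logarithm come from different constructions. The term $\ln k$ is produced by permutation switchboards on overlapping cycles. The term $\ln g$ is produced by tuned damping on networks with $\kk\le2$, where different cycles resonate at different eigenvalues.

If $\kk$ is bounded and $c_g=o(n)$ for each fixed $g$, then Eq.~\eqref{eq:main} gives $N_D=N_F+o(n)$ uniformly in the parameters. Consider in particular the Erd\H{o}s--R\'enyi digraph with edge probability $k/n$ and fixed $k$. With high probability, \emph{every} choice of full-rank mixing matrices and uniform damping gives
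\begin{equation}
n_D=\frac12-\frac{e^{-2k}}2I_0(2k)+O\left(\frac{\ln\ln n}{\ln n}\right),
\label{eq:er}
\end{equation}
where $I_0$ is the modified Bessel function (Theorem~\ref{th:er}). The main term is the one found for generic matrices in \cite{nv}. Here the switchboards may be identical, or designed by an adversary who knows the network. For non-uniform damping the right-hand side remains an upper bound, so uniform damping is asymptotically the worst case.

\section{The effect of unknown damping}

The extra driver nodes in Eq.~\eqref{eq:main} are chosen with knowledge of the parameters, and this cannot be avoided. Fix mixing matrices with no vanishing minor, and require one set $D$ to control the SBD for every positive damping. Theorem~\ref{th:cascade} characterizes these sets by a cascade. Initially the nodes of $D$ are active, and a node $v$ becomes active once it receives at least $d_v^+$ edges from active nodes. The set $D$ works exactly when every node becomes active.

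The cascade is a relative of zero forcing \cite{mzc,jia}, and the requirement is close to the perturbation tolerance studied for single-input systems in \cite{zhang}. If $d_v^+=d_v^-$ everywhere, it asks for a feedback vertex set, an object familiar from nonlinear nodal dynamics \cite{fiedler}. In Erd\H{o}s--R\'enyi digraphs it requires a fraction at least $1-4k^{-1/4}-o(1)$ of the nodes. For large $k$, every single damping can thus be handled with at most about half of the nodes, while handling all of them with one set takes nearly every node.

\section{Conclusions}

On sparse networks with few short cycles, the number of driver nodes of the SBD is determined, up to $o(n)$, by vanishing minors and equal damping terms. No other relation among the parameters has a macroscopic effect. The bound is uninformative when short cycles, including reciprocal pairs, are abundant, and it says nothing about control energy. It remains open whether the error term in Eq.~\eqref{eq:er}, which is optimal for the worst networks of logarithmic girth, is also optimal for random ones.

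\appendix
\appendixpage

\section{Exact controllability}

\subsection{Controllability conditions}

For $y\in\C^E$ and an edge $e$ with head $v$, put $z_e(y)=\sum_{f\in E_v^+}y_f(M_v)_{fe}$.

\begin{definition}[Mode]
A \emph{mode} with eigenvalue $\lambda\in\C$ is a vector $y\in\C^E$ such that
\begin{equation}
z_e(y)=(\lambda+\tau_e)\,y_e\qquad\text{for all }e\in E.
\label{eq:mode}
\end{equation}
The space of these modes that satisfy $y_v^+=0$ for all $v\in D$ is denoted by $Y_\lambda(D)$.
\end{definition}

The nonzero modes are the left eigenvectors of the state matrix of Eq.~\eqref{eq:sbd}, so $\sum_\lambda\dim Y_\lambda(D)\le m$. The Popov--Belevitch--Hautus test \cite{sontag} says that a linear system is controllable if and only if no left eigenvector annihilates the input matrix. Thus $D$ controls the SBD if and only if $Y_\lambda(D)=0$ for all $\lambda$.

\begin{lemma}\label{lem:nec}
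Every set that controls the SBD is feasible.
\end{lemma}

\begin{proof}
Let $D$ control the SBD and fix $t\in\mathbb R$. Consider the space of vectors $y$ with $y_v^+=0$ for all $v\in D$. Since $Y_{-t}(D)=0$, some of the linear forms $z_e-(\tau_e-t)y_e$ make up a basis of its dual. Expand their determinant by linearity in each form. One term is nonzero, so there are disjoint sets $X,X'\subseteq E$ such that the forms $(\tau_e-t)y_e$ for $e\in X$ and $z_e$ for $e\in X'$ are again a basis. In particular, $\tau_e\ne t$ on $X$.

Delete $X$, and suppose that a vertex $v\notin D$ is deficient afterwards. Then some nonzero $y$ supported on $E_v^+\setminus X$ has $z_e(y)=0$ for all $e\in E_v^-\setminus X$. Also $z_e(y)=0$ whenever the head of $e$ is not $v$. All forms of the basis vanish at $y$, a contradiction.
\end{proof}

\subsection{Proof of the main bound}

In the next two lemmas, $\Gamma$ is a digraph with $N$ edges. Each edge $e$ has two \emph{half-edges}: $e'$ at its head and $e''$ at its tail. The other half of $h$ is $\bar h$, and $J$ is the $2N\times2N$ permutation matrix that exchanges every $h$ with $\bar h$.

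\begin{definition}[Normalized matrix]
A complex matrix $A$ indexed by half-edges is \emph{normalized} if its rows have Euclidean norm at most one, and $A_{hi}=0$ unless $h$ and $i$ are distinct half-edges at the same vertex.
\end{definition}

\begin{lemma}\label{lem:walk}
If $\Gamma$ has girth at least $g$ and $A$ is normalized, then $\dim\ker(JA-I)\le2N/g$.
\end{lemma}

\begin{proof}
Put $B=JA$. View a half-edge $h$ as its edge traversed away from the vertex of $h$. If $B_{hi}=A_{\bar hi}\ne0$, then $i$ starts where $h$ ends and $i\ne\bar h$. Hence $(B^a)_{hi}$ is a sum of products along non-backtracking sequences $h=h_0,h_1,\dots,h_a=i$.

In a forest, a non-backtracking walk is determined by its end vertices. Two different non-backtracking walks of $\Gamma$ with the same ends therefore have total length at least $g$, even if one of them is empty. This has two consequences for $0\le a,b\le g/2$.

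First, there are no two different sequences from $h$ to $i$ with $a$ and $b$ steps. If $a,b\ge1$, dropping their first and last terms would leave different walks of total length $a+b-2<g$. If $a=0$, there would be a closed walk of length $b$ with $0<b<g$. So the matrices $B^a$, $0\le a\le g/2$, have disjoint supports, and each nonzero entry is a single product. Summing the squared moduli one step at a time shows that their rows have norm at most one. Their squared Frobenius norms are thus at most $2N$.

Second, if $a+b>0$ and the supports of $B^a$ and $(B^b)^*$ meet, there is a closed non-backtracking walk of length $a+b$. This forces $a=b=g/2$.

Define
\[
F=I+\sum_{1\le a<g/2}\bigl(B^a+(B^a)^*\bigr)+\tfrac12\bigl(B^{g/2}+(B^{g/2})^*\bigr),
\]
where the last term is omitted for odd $g$. Counting that term as one matrix, $F$ is a sum of $g$ matrices with disjoint supports, each of squared norm at most $2N$. Hence $\|F\|_{\mathrm F}^2\le2Ng$. A unit vector $\xi$ with $B\xi=\xi$ has $\xi^*F\xi=g$. Writing $F$ in an orthonormal basis that extends one of $\ker(B-I)$, we get $g^2\dim\ker(B-I)\le2Ng$.
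\end{proof}

\begin{lemma}\label{lem:scale}
Let $K$ be a complex matrix indexed by the edges of $\Gamma$, with $K_{fe}=0$ unless the head of $e$ is the tail of $f$. Put $r=\dim\ker(K-I)$. Then there is a normalized matrix $A$ with $\dim\ker(JA-I)\ge2r$. Consequently, $r\le N/g$ if $\Gamma$ has girth at least $g$.
\end{lemma}

\begin{proof}
We construct a family of matrices with the required kernel, and then find a normalized matrix in its closure.

\emph{Step 1: the family.} Take a weight $w_e=\exp\theta_e$ on each edge, and numbers $q_h>0$ with $q_h+q_{\bar h}=1$. Define an injective map $S:\C^N\to\C^{2N}$ by
\[
(Sx)_{e'}=\sqrt{w_eq_{e'}}\;x_e,\qquad (Sx)_{e''}=\sqrt{w_eq_{e''}}\;(Kx)_e .
\]
Let $P=S(S^*S)^{-1}S^*$ be the orthogonal projection onto its range, and put $p_h=P_{hh}$. The coordinates of $Sx$ at a vertex $v$ depend only on $x_v^-$, so $P$ is block diagonal with one block for each vertex. The same holds for
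\begin{equation}
A=\operatorname{diag}(q_hq_{\bar h})^{-1/2}\,\bigl(P-\operatorname{diag}(q_h)\bigr).
\label{eq:A}
\end{equation}

If $Kx=x$, then $\xi=Sx$ satisfies $P\xi=\xi$, and
\[
(A\xi)_h=\sqrt{q_{\bar h}/q_h}\;\xi_h=\xi_{\bar h}.
\]
If $K^*y=y$, put $\xi_{e'}=y_e/\sqrt{w_eq_{e'}}$ and $\xi_{e''}=-y_e/\sqrt{w_eq_{e''}}$. Then $S^*\xi=y-K^*y=0$, so $P\xi=0$, and
\[
(A\xi)_h=-\sqrt{q_h/q_{\bar h}}\;\xi_h=\xi_{\bar h}.
\]
These vectors form two orthogonal spaces of dimension $r$. Thus $\dim\ker(JA-I)\ge2r$ for all $\theta$ and $q$. This inequality persists under limits of $A$.

\emph{Step 2: the choice of $\theta$.} Fix $0<\epsilon<1/2$ and $\delta>0$, and restrict all $q_h$ to $[\epsilon,1-\epsilon]$. Consider
\[
\psi(\theta)=\ln\det(S^*S)-\sum_e\theta_e+\delta\|\theta\|^2 .
\]
By the Cauchy--Binet formula, $\det(S^*S)$ is a nonnegative combination of exponentials of linear forms in $\theta$, and one of its terms is $\prod_ew_eq_{e'}$. Hence $\psi$ is strictly convex and $\psi(\theta)\ge N\ln\epsilon+\delta\|\theta\|^2$. Moreover, $\psi(0)\le\ln\det(I+K^*K)$. So $\psi$ has a unique minimizer $\theta(q)$, and $\delta\|\theta(q)\|^2\le C$ with $C$ depending only on $K$ and $\epsilon$. Being unique and bounded, the minimizer is continuous in $q$. The derivative of $\ln\det(S^*S)$ with respect to $\theta_e$ is $p_{e'}+p_{e''}$, so at $\theta(q)$ we have
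\begin{equation}
|p_{e'}+p_{e''}-1|=2\delta|\theta_e|\le2\sqrt{C\delta}.
\label{eq:balance}
\end{equation}

\emph{Step 3: the choice of $q$.} Let $\chi(p)$ be the point of $[\epsilon,1-\epsilon]$ nearest to $p$. With $\theta=\theta(q)$, the map $(q_{e'})_e\mapsto(\chi(p_{e'}))_e$ sends the cube $[\epsilon,1-\epsilon]^N$ continuously into itself. Choose a fixed point by Brouwer's theorem.

Let $\delta\to0$ along a sequence on which $q$ and $P$ converge. In the limit, $P$ is still a block diagonal orthogonal projection, and $p_h+p_{\bar h}=1$ by Eq.~\eqref{eq:balance}. Since $\chi(1-p)=1-\chi(p)$, we now have $q_h=\chi(p_h)$ for every half-edge. In particular, $q_h$ is at least as close to $1/2$ as $p_h$ is. The limit of the matrix \eqref{eq:A} therefore satisfies
\[
\sum_{i\ne h}|A_{hi}|^2=\frac{p_h(1-p_h)}{q_h(1-q_h)}\le1,\qquad
|A_{hh}|\le\frac{\epsilon}{\sqrt{\epsilon(1-\epsilon)}}\le\sqrt{2\epsilon}.
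\]
Any limit point of these matrices as $\epsilon\to0$ is normalized. The last assertion follows from Lemma~\ref{lem:walk}.
\end{proof}

A driver node acts on all of its outbound edges, so we need a version of this bound that counts by vertices.

\begin{lemma}\label{lem:spread}
Let $D$ be feasible and let $G-D$ have girth at least $g$. Put $Y=Y_\lambda(D)$ and $r_v=\dim\{y_v^+:y\in Y\}$. Then $\sum_vr_v\ge g\dim Y$.
\end{lemma}

\begin{proof}
Regard $y_e$ and $z_e$ as linear forms on $Y$. Let $U_v$ be the span of the forms $y_f$ with $f\in E_v^+$. Then $\dim U_v=r_v$, and $U_v=0$ for $v\in D$. For an edge $e$ from $u$ to $v$, the form $z_e$ lies in $U_v$ by definition and in $U_u$ by Eq.~\eqref{eq:mode}.

Choose a set $X$ of edges with $\lambda+\tau_e\ne0$ whose deletion leaves no deficient vertex outside $D$. For real $\lambda$ it exists by feasibility, and otherwise we take $X=E$. We claim that
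\[
U_v=\operatorname{span}\{z_e:e\in F_v\},\qquad\text{where }F_v=(E_v^-\setminus X)\cup(E_v^+\cap X).
\]
These forms lie in $U_v$, which settles the case $v\in D$. Let $v\notin D$, and suppose that they all vanish at some $y\in Y$. Then $y_f=0$ for $f\in E_v^+\cap X$. The remaining coordinates of $y_v^+$ give a linear relation among the rows of the mixing matrix left after deleting $X$. These rows are independent, so $y_v^+=0$. This proves the claim.

Reverse the edges of $X$, so that $F_v$ becomes the set of edges entering $v$. At each $v$, keep $r_v$ of these edges whose forms are a basis of $U_v$. We obtain a digraph $\Gamma$ with $\sum_vr_v$ edges. A kept edge has $z_e\ne0$, so neither of its ends lies in $D$. Hence $\Gamma$ has girth at least $g$.

If an edge $f$ of $\Gamma$ has tail $u$ in $\Gamma$, then $z_f\in U_u$. We can therefore write $z_f=\sum_eK_{fe}z_e$, the sum being over the edges of $\Gamma$ entering $u$. The map $y\mapsto(z_e(y))_{e\in\Gamma}$ sends $Y$ into $\ker(K-I)$. It is injective, since the kept forms span every $U_v$. Lemma~\ref{lem:scale} completes the proof.
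\end{proof}

\begin{theorem}\label{th:main}
Eq.~\eqref{eq:main} holds for every digraph, all real mixing matrices and damping terms, and every integer $g\ge3$. More precisely, every controlling set is feasible, and every feasible set can be made controlling by adding at most $c_g+\frac ng(1+\ln^+(g\kk))$ vertices.
\end{theorem}

\begin{proof}
The first part is Lemma~\ref{lem:nec}. Supersets of feasible sets are feasible, so we begin by adding $c_g$ vertices that meet all cycles shorter than $g$. From then on, Lemma~\ref{lem:spread} applies to the current set $D$.

Put $\rho=\sum_\lambda\dim Y_\lambda(D)\le m$. Adding $v$ to $D$ lowers the dimension of each $Y_\lambda(D)$ by the corresponding number $r_v$. Sum Lemma~\ref{lem:spread} over $\lambda$ and average over $v$. As long as $\rho>0$, some vertex lowers the integer $\rho$ by at least $\max(1,g\rho/n)$. This lowers
\[
\phi(\rho)=\int_0^\rho\min\Bigl(1,\frac{n}{gs}\Bigr)\,ds
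\]
by at least one, because the integrand is nonincreasing. We thus reach $\rho=0$ after at most $\phi(m)\le\frac ng(1+\ln^+(gm/n))$ steps.
\end{proof}

\section{Analytical results}

We use the Chernoff bound in the following form: a binomial variable with mean $\mu$ is at most $\mu/2$ with probability at most $e^{-\mu/8}$.

\subsection{Extremal networks}

We need the graphs of Lubotzky, Phillips and Sarnak \cite{lps}. For each prime $q>5$ with $q\equiv1\pmod4$, there is a connected $6$-regular graph with second largest adjacency eigenvalue at most $2\sqrt5$. Its order $\nu$ is $q(q^2-1)$ or half of that, and its girth satisfies $g_0\ge2\log_5q\ge\frac25\ln\nu$. Orient it along an Eulerian circuit and call the result $G_0$. All in- and out-degrees of $G_0$ equal three.

\begin{lemma}\label{lem:exp}
For large $\nu$, every set $T$ of at most $\nu/128$ vertices of $G_0$ is disjoint from some directed cycle of length at most $132\ln\nu$.
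\end{lemma}

\begin{proof}
By the spectral gap, a vertex set $Z$ has at least $(6-2\sqrt5)|Z|(1-|Z|/\nu)$ boundary edges, and half of them are outbound. If $|Z|\le3\nu/4$, it therefore has at least $(6-2\sqrt5)|Z|/24\ge|Z|/16$ out-neighbours outside $Z$.

Let $Z$ be a largest set, possibly empty, that avoids $T$, has size at most $3\nu/4$, and has at most $|Z|/32$ out-neighbours outside $Z\cup T$. Then $|Z|\le32|T|\le\nu/4$. Any nonempty set $R$ that avoids $Z\cup T$ and has $|R|\le\nu/2$ has more than $|R|/32$ out-neighbours outside $R\cup Z\cup T$, since otherwise $Z\cup R$ would contradict maximality. So each vertex outside $Z\cup T$ reaches more than $\nu/2$ vertices in $G_0-T$ within $33\ln\nu$ steps.

The same holds for the reversed digraph, with another exceptional set $Z'$ of size at most $\nu/4$. Two distinct vertices outside $Z\cup Z'\cup T$ are then joined in both directions by directed paths in $G_0-T$ of length at most $66\ln\nu$. These paths contain the required cycle.
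\end{proof}

\begin{theorem}\label{th:sharp}
There is an absolute constant $c>0$ such that, for all $k\ge2$ and $g\ge3$,
\[
c\min\Bigl\{1,\frac{\ln(kg)}g\Bigr\}\le\varepsilon(k,g)\le\min\Bigl\{1,\frac{1+\ln(kg)}g\Bigr\}.
\]
If $k>8g$, then $\varepsilon(k,g)\ge1-(8g/k)^{1/g}$. In particular, $\varepsilon(k,g)=(1+o(1))\ln(kg)/g$ when $\ln g=o(\ln k)$ and $\ln k=o(g)$.
\end{theorem}

\begin{proof}
The upper bound follows from Theorem~\ref{th:main}. For the lower bounds we give two constructions. In both, all mixing matrices are square and invertible, so $N_F=0$.

\emph{Overlapping cycles.} Fix $k>8g$, put $\alpha=1-(8g/k)^{1/g}$, and let $n\to\infty$. Choose $\lfloor kn/g\rfloor$ directed cycles of length $g$ on $n$ vertices, independently and uniformly, and call them \emph{rings}. The number of rings avoiding a given set of $\lfloor\alpha n\rfloor$ vertices is binomial with mean $(8+o(1))n$. There are at most $2^n$ such sets. By the Chernoff bound, with high probability each of them is avoided by more than $3n$ rings.

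In the incidence graph of vertices and rings, the expected number of cycles of length $2j$ is at most $n^j(kn/g)^j(g/n)^{2j}=(kg)^j$. With high probability we can therefore destroy all those shorter than $2g$ by discarding $o(n)$ rings. Let $G$ be the edge-disjoint union of the remaining rings. A cycle of $G$ shorter than $g$ cannot lie in one ring. Splitting it into maximal runs within single rings would give a closed non-backtracking walk shorter than $2g$ in the incidence graph. Hence $G$ has girth at least $g$, and $\kk\le k$.

Let each $M_v$ be the permutation matrix that forwards signals along the rings, and let all damping terms equal one. The indicator vector of each ring is a mode with eigenvalue zero. A controlling set must meet every ring, so $N_D>\alpha n$. This proves the last two assertions.

If $k\ge64g^3$, then $\alpha\ge1-\exp(-\ln(kg)/(2g))$, which gives the first lower bound. If $k<64g^3$, then $\ln(kg)=O(\ln g)$, so it remains to show that $\varepsilon(2,g)=\Omega(\ln g/g)$. A single directed cycle gives $\varepsilon(2,g)\ge1/g$, so we may assume that $g$ is large.

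\emph{Tuned damping.} By the prime number theorem for arithmetic progressions, we can choose $G_0$ with $g^{1/200}\le\nu\le g^{1/150}$. List its directed cycles of length at most $132\ln\nu$ as $C_1,\dots,C_s$. Then $s\le\nu\,3^{132\ln\nu}\le\nu^{147}$. Put $\ell=\lceil g/g_0\rceil$. Since $g_0\le\nu$, we have $\ell\ge s$.

Replace each edge $e$ of $G_0$ by a directed path with edges $e_1,\dots,e_\ell$. The resulting digraph $G$ has girth at least $g$. It has $m=3\nu\ell$ edges and $n=3\nu\ell-2\nu$ vertices, so $\kk\le2$ and $n\le6\nu g/g_0$.

Let $L$ be the $3\times3$ matrix with $2$ on the diagonal and $1$ elsewhere. Give each original vertex the mixing matrix $L^{-1}$, with its edges ordered arbitrarily. On each path, give the first inner vertex the coefficient $1/\beta$ and the other inner vertices the coefficient $1$. Eq.~\eqref{eq:mode} determines a mode along the path from $\eta_e=y_{e_1}$, and gives
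\[
(\lambda+\tau_{e_\ell})\,y_{e_\ell}=\pi_e(\lambda)\,\eta_e,\qquad
\pi_e(\lambda)=\beta\prod_{j=1}^\ell(\lambda+\tau_{e_j}).
\]
The modes of $G$ thus correspond to the solutions of
\begin{equation}
\eta_f=\sum_{e:\ \mathrm{head}(e)=\mathrm{tail}(f)}L_{fe}\,\pi_e(\lambda)\,\eta_e
\qquad(f\text{ an edge of }G_0).
\label{eq:reduced}
\end{equation}

We can prescribe arbitrary real values for $\pi_e(-1),\dots,\pi_e(-\ell)$. To do so, add $\beta\prod_{i=1}^\ell(\lambda+i)$ to the interpolating polynomial of degree less than $\ell$. For large $\beta$ the sum changes sign on each interval $(-i-\frac12,-i+\frac12)$. It then has the form of $\pi_e$, with positive damping terms.

For $i\le s$, prescribe $\pi_e(-i)=1/L_{fe}$ if $e$ is followed by $f$ on $C_i$, and $\pi_e(-i)=0$ if $e\notin C_i$. Put $\eta_f=L_{fe}\pi_e(-i)$ whenever the tail of $f$ is the head of an edge $e\in C_i$, and $\eta_f=0$ otherwise. Then $\eta=1$ on $C_i$, and Eq.~\eqref{eq:reduced} holds at $\lambda=-i$. This nonzero mode is supported on the paths that start at vertices of $C_i$.

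Now take a controlling set and replace each of its inner vertices by the start of the path containing it. The resulting subset of $V(G_0)$ must meet every $C_i$. By Lemma~\ref{lem:exp},
\[
\frac{N_D}n>\frac{\nu}{128\,n}\ge\frac{g_0}{768\,g}.
\]
Since $g_0\ge\frac25\ln\nu\ge\frac1{500}\ln g$, the proof is complete.
\end{proof}

\subsection{Erd\H{o}s--R\'enyi digraphs}

\begin{theorem}\label{th:er}
Fix $k>0$, and let each ordered pair of distinct vertices be an edge independently with probability $k/n$. With probability tending to one, the following statements hold for all parameters simultaneously, with implied constants depending only on $k$.
\begin{enumerate}
\item $N_D=N_F+O(n\ln\ln n/\ln n)$.
\item If all mixing matrices have full rank, then $n_D$ is at most the right-hand side of Eq.~\eqref{eq:er}. If the damping is also uniform, then Eq.~\eqref{eq:er} holds.
\end{enumerate}
\end{theorem}

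\begin{proof}
The expected number of cycles of length $j$ is at most $(2k)^j$. For $g=\lfloor\ln n/(2\ln(2k+2))\rfloor$, the expected number of cycles shorter than $g$ is thus at most $(2k+2)^g\le\sqrt n$. With high probability, $c_g\le n^{2/3}$ and $m\le2kn$. These events concern the graph alone, so Theorem~\ref{th:main} gives the first statement.

The two degrees of a vertex are independent, and each is within total variation distance $O(1/n)$ of a Poisson variable with mean $k$. As in \cite{nv}, the vertex is divergent with probability $\frac12(1-e^{-2k}I_0(2k))+O(1/n)$. Resampling one potential edge changes the number of divergent vertices by at most two, and does so with probability at most $2k/n$. By the Efron--Stein inequality this number has variance $O(n)$, so with high probability it is within $n^{2/3}$ of its mean. The second statement now follows from Eq.~\eqref{eq:def}.
\end{proof}

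\section{Unknown damping}

\begin{theorem}\label{th:cascade}
Suppose that all minors of all mixing matrices are nonzero. A set $D$ controls the SBD for every positive damping if and only if $V\setminus D$ can be ordered so that each of its vertices $v$ receives at least $d_v^+$ edges from $D$ and earlier vertices. In the random digraph of Theorem~\ref{th:er}, with probability tending to one, every such set has at least $(1-4k^{-1/4})n-2$ vertices.
\end{theorem}

\begin{proof}
Suppose that the order exists, and let $y\in Y_\lambda(D)$. We show that $y_v^+=0$ by induction along the order. At least $d_v^+$ edges $e$ entering $v$ have $y_e=0$, and hence $z_e(y)=0$. Any $d_v^+$ columns of $M_v$ are independent, so $y_v^+=0$.

Suppose that no such order exists. Build one greedily for as long as possible, and let $Z\ne\emptyset$ be the set of vertices left over. Each $v\in Z$ receives $j_v<d_v^+$ edges from outside $Z$. In these $j_v$ columns of $M_v$, any $j_v+1$ rows satisfy a linear relation with all coefficients nonzero. A generic combination of these relations is a real vector $y_v^+$ that annihilates the columns and has no zero coordinate. Put $y_v^+=0$ for $v\notin Z$.

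If the tail of $e$ is outside $Z$, then $y_e=z_e(y)=0$, and we set $\tau_e=1$. Otherwise $y_e\ne0$, and we set $\tau_e=z_e(y)/y_e-\lambda$. For a sufficiently negative real $\lambda$, all damping terms are positive and $0\ne y\in Y_\lambda(D)$.

For the last assertion we may assume $k>256$. Put $a=\lceil2k^{-1/4}n\rceil$. The number of edges from one given set of size $a$ to another, disjoint from it, is binomial with mean at least $4\sqrt k\,n$. There are at most $3^n$ pairs of such sets. By the Chernoff bound, with high probability this number exceeds $2\sqrt k\,n$ for all pairs. On the other hand, $\sum_v|d_v^--d_v^+|$ has mean at most $\sqrt{2k}\,n$, and its variance is $O(n)$ by the Efron--Stein inequality. With high probability it is less than $2\sqrt k\,n$.

Suppose that $|V\setminus D|\ge2a$, and consider the first $a$ and the last $a$ vertices in the order. Each vertex $v$ of the first group receives at most $d_v^--d_v^+$ edges from the last group. Summing over $v$ contradicts the two estimates. Hence $|V\setminus D|<2a\le4k^{-1/4}n+2$.
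\end{proof}

\end{document}
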